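# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF THE HYBRID WYL–CD CONJUGATE GRADIENT ALGORITHM ON A BOUNDED LEVEL SET

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamel, Benrabia, Ghiat and Guebbai introduced a conjugate gradient method whose parameter is a convex combination of the Wei–Yao–Liu (WYL) and conjugate descent (CD) parameters. Their main theorem states that $\liminf\|g_k\|=0$ if the initial level set is bounded, the gradient is Lipschitz continuous near it, and the steps satisfy the strong Wolfe conditions with $\sigma<1/5$. We give a short, self-contained proof, valid for $\sigma<1/4$. It does not use the lower bound on the step sizes on which the original argument rests. It also avoids the blocks of iterations and the product estimates used by Gilbert and Nocedal and by Hager and Zhang. Instead, we show that if the theorem failed, one explicit scalar sequence would tend both to $+\infty$ and to $-\infty$. A few more lines show that continuity of the gradient can replace Lipschitz continuity.

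**Keywords** Unconstrained optimization, hybrid conjugate gradient method, strong Wolfe line search, sufficient descent, global convergence.

**MSC(2010)** 90C26, 90C30, 65K05.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for the problem

$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$

starts from a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.3}$$

Here $g_k=g(x_k)$, and $\alpha_k>0$ comes from a line search. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. Three choices of $\beta_k$ will concern us:

$$\beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k}\qquad\text{(conjugate descent [4])},$$

$$\beta_k^{WYL}=\frac{g_{k+1}^T\left(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{\|g_k\|^2}\qquad\text{(Wei, Yao and Liu [12])},$$

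$$\beta_k^{P}=\frac{g_{k+1}^T(y_k-s_k)}{d_k^Ty_k}\qquad\text{(Perry [11]; see also Dai and Liao [3])}.$$

Hybrid methods mix such parameters. Andrei [2] took a convex combination of two of them, and chose its weight from the Newton direction and the secant equation. Yao and Qin [13] combined the Dai–Liao and WYL parameters. Hamel, Benrabia, Ghiat and Guebbai [8] applied Andrei's construction to WYL and CD. Their main result [8, Theorem 4.1] is that this "wylcd algorithm" satisfies $\liminf\|g_k\|=0$, under Assumption 1 below and a strong Wolfe line search with $\sigma<1/5$. Their proof uses a uniform lower bound on $\alpha_k$ that is not justified there (see Section 5).

The standard way to prove such a theorem without that bound is due to Gilbert and Nocedal [5]. It applies to nonnegative parameters that are small after a short step, a condition they call Property (∗). Hager and Zhang [6] gave a streamlined version of the argument, and Property (∗) remains in current use (see e.g. [10]). The proofs in [5, 6] are the closest earlier work to ours. Both group the iterations into long blocks and estimate products of parameters over these blocks.

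In this paper we prove the theorem of [8] in full, for the larger range $\sigma<1/4$, without invoking any earlier convergence result. There are two ingredients.

- The wylcd parameter is at most $\max\{\beta_k^{WYL},\beta_k^P\}$. It is therefore at most $C\|s_k\|$ if the gradients stay away from zero.
- In that case $\|d_k\|\to\infty$, and yet
$$\Phi_k=\log\|d_k\|-C\,\frac{d_k^Tx_k}{\|d_k\|}$$
eventually drops by a fixed amount at each iteration. This is impossible for bounded $x_k$.

The geometric idea that long search directions turn slowly, which forces short steps in a bounded set, belongs to Gilbert and Nocedal. What is new, to our knowledge, is the use of $\Phi_k$ to reduce that idea to a comparison of two consecutive iterations.

## 2. Hybrid conjugate gradient algorithm

We recall the method of [8]. Consider the affine function

$$b_k(\gamma)=(1-\gamma)\beta_k^{WYL}+\gamma\beta_k^{CD}.$$

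The weight in [8, (2.6)] is

$$\gamma_k=\frac{g_{k+1}^T(y_k-s_k)-\beta_k^{WYL}d_k^Ty_k}{(\beta_k^{CD}-\beta_k^{WYL})\,d_k^Ty_k}, \tag{2.1}$$

with $\gamma_k=0$ if the denominator vanishes. When it does not vanish, (2.1) says exactly that $b_k(\gamma_k)=\beta_k^P$.

### 2.1. Wylcd algorithm

**Step 0.** Fix $x_0\in\mathbb R^n$, $\epsilon\ge0$ and $\delta,\sigma\in(0,1)$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $\|g_k\|\le\epsilon$.

**Step 2.** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{2.3}$$

**Step 3.** Put $\bar\gamma_k=\min\{1,\max\{0,\gamma_k\}\}$ and $\beta_k=b_k(\bar\gamma_k)$.

**Step 4.** Compute $d_{k+1}$ from (1.3), increase $k$ by one and return to Step 1.

As in [8], we consider runs in which the line search returns a step. How it finds that step plays no role, so we have omitted the initial trial values.

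**Lemma 1.** *If $g_k^Td_k<0$, then*

$$0\le\beta_k\le\max\{\beta_k^{WYL},\beta_k^{CD}\} \tag{2.4}$$

*and*

$$\beta_k\le\max\{\beta_k^{WYL},\beta_k^{P}\}. \tag{2.5}$$

**Proof.** We have $\beta_k^{CD}\ge0$, and the Cauchy–Schwarz inequality gives

$$0\le\beta_k^{WYL}\le2\|g_{k+1}\|^2/\|g_k\|^2. \tag{2.6}$$

Since $\bar\gamma_k\in[0,1]$, (2.4) follows.

By (2.3), $d_k^Ty_k>0$, so $\beta_k^P$ is defined. If $\gamma_k\le0$, then $\beta_k=\beta_k^{WYL}$. Otherwise $0<\bar\gamma_k\le\gamma_k$, so $\beta_k$ lies between $b_k(0)=\beta_k^{WYL}$ and $b_k(\gamma_k)=\beta_k^P$. This proves (2.5). □

## 3. The sufficient descent condition

The induction below is that of Al-Baali [1], which Huang, Wei and Yao [9] adapted to the WYL method.

**Theorem 3.1.** *Let $0<\sigma<1/4$ and $c=(1-4\sigma)/(1-2\sigma)$. Then every direction generated by the wylcd algorithm satisfies*

$$g_k^Td_k\le-c\|g_k\|^2. \tag{3.1}$$

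**Proof.** If $g_k=0$, then (3.1) is trivial and the algorithm stops. For the other indices put $t_k=-g_k^Td_k/\|g_k\|^2$. It suffices to show that

$$|t_k-1|\le\frac{2\sigma}{1-2\sigma}=1-c.$$

This holds for $t_0=1$. If it holds for $t_k$, then $0<t_k\le1/(1-2\sigma)$. Hence (1.3), (2.3), (2.4) and (2.6) give

$$|t_{k+1}-1|=\frac{\beta_k|g_{k+1}^Td_k|}{\|g_{k+1}\|^2}\le\sigma\,\frac{\beta_k|g_k^Td_k|}{\|g_{k+1}\|^2}\le\sigma\max\{2t_k,1\}\le\frac{2\sigma}{1-2\sigma}.\qquad\square$$

This contains [8, Theorem 3.1], which has $\sigma<1/5$ and the smaller constant $(1-5\sigma)/(1-2\sigma)$.

## 4. Convergence properties

We keep the hypotheses of [8].

**Assumption 1.**

H1. *The level set $\mathcal H=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.*

H2. *The gradient $g$ is Lipschitz continuous, with constant $l$, on a neighborhood of $\mathcal H$.*

By H1, the set $\mathcal H$ is compact. So $f$ is bounded below on $\mathcal H$, and $\|g\|\le\bar r$ on $\mathcal H$ for some $\bar r$.

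The next lemma is the heart of the proof. It involves neither $f$ nor the line search.

**Lemma 2.** *Let $x_k,g_k,d_k\in\mathbb R^n$ satisfy (1.2) and (1.3) with $\alpha_k>0$. Suppose that $\{x_k\}$ and $\{g_k\}$ are bounded and that, for some $C\ge0$,*

$$0\le\beta_k\le\tfrac12+C\|s_k\|\qquad\text{for all }k. \tag{4.1}$$

*Then $\|d_k\|$ does not tend to infinity.*

**Proof.** Suppose that $\|d_k\|\to\infty$, and put $u_k=d_k/\|d_k\|$ for large $k$. By (1.3),

$$\|d_{k+1}\|(u_{k+1}-u_k)=\big(\beta_k\|d_k\|-\|d_{k+1}\|\big)u_k-g_{k+1}.$$

Since $\beta_k\ge0$, the coefficient of $u_k$ on the right has absolute value at most $\|\beta_kd_k-d_{k+1}\|=\|g_{k+1}\|$. Thus, as in [5],

$$\|u_{k+1}-u_k\|\le\frac{2\|g_{k+1}\|}{\|d_{k+1}\|}\longrightarrow0. \tag{4.2}$$

Since $u_k^Ts_k=\|s_k\|$ and $\{x_k\}$ is bounded, it follows that

$$u_{k+1}^Tx_{k+1}-u_k^Tx_k=u_k^Ts_k+(u_{k+1}-u_k)^Tx_{k+1}=\|s_k\|+o(1). \tag{4.3}$$

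On the other hand, the inequality $\log t\le t-1$, together with (1.3) and (4.1), gives

$$\log\frac{\|d_{k+1}\|}{\|d_k\|}\le\beta_k+\frac{\|g_{k+1}\|}{\|d_k\|}-1\le C\|s_k\|-\frac12+o(1). \tag{4.4}$$

Put $\Phi_k=\log\|d_k\|-Cu_k^Tx_k$. Subtracting $C$ times (4.3) from (4.4), we obtain

$$\Phi_{k+1}-\Phi_k\le-\tfrac12+o(1).$$

Hence $\Phi_k\to-\infty$. But $\Phi_k\ge\log\|d_k\|-C\|x_k\|\to+\infty$, a contradiction. □

**Theorem 4.1.** *Let Assumption 1 hold, and let $0<\delta<1$ and $0<\sigma<1/4$. Then every infinite sequence generated by the wylcd algorithm satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4.5}$$

*In particular, the algorithm performs only finitely many iterations when $\epsilon>0$.*

**Proof.** No $g_k$ vanishes in an infinite run. So if (4.5) fails, there is $r>0$ with $\|g_k\|\ge r$ for all $k$. By (2.2) and (3.1),

$$f(x_k)-f(x_{k+1})\ge\delta cr^2\alpha_k.$$

Hence all $x_k$ lie in $\mathcal H$, and $\alpha_k\to0$ because $f$ is bounded below there. Put $m=(1-\sigma)cr^2$. By (3.1), (2.3) and H2,

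$$m\le(1-\sigma)|g_k^Td_k|\le d_k^Ty_k\le l\alpha_k\|d_k\|^2. \tag{4.6}$$

Therefore $\|d_k\|\to\infty$.

Next we bound $\beta_k$. The vector

$$g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k=y_k+\big(\|g_k\|-\|g_{k+1}\|\big)\frac{g_k}{\|g_k\|}$$

has norm at most $2\|y_k\|$, and $d_k^Ty_k\ge m$. Hence

$$\beta_k^{WYL}\le\frac{2\bar r}{r^2}\|y_k\|,\qquad\beta_k^P\le\frac{\bar r}{m}\big(\|y_k\|+\|s_k\|\big).$$

Put $K=2\bar r/m$. Since $m\le r^2$, Lemma 1 yields

$$0\le\beta_k\le K\big(\|y_k\|+\|s_k\|\big). \tag{4.7}$$

By H2, condition (4.1) holds with $C=K(l+1)$. As $\{x_k\}$ and $\{g_k\}$ are bounded, Lemma 2 contradicts $\|d_k\|\to\infty$. □

**Remark 4.1.** Theorem 4.1 remains true without H2, that is, for every continuously differentiable $f$ satisfying H1. Indeed, $g$ is uniformly continuous on $\mathcal H$. Given $\eta>0$, choose $\rho>0$ such that $\|s_k\|\le\rho$ implies $\|y_k\|\le\eta$, and put $l_\eta=2\bar r/\rho$. Then

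$$\|y_k\|\le\eta+l_\eta\|s_k\|\qquad\text{for all }k.$$

This replaces both uses of H2. First, (4.6) becomes $m\le\eta\|d_k\|+l_\eta\alpha_k\|d_k\|^2$. Since $\alpha_k\to0$, we get $\liminf\|d_k\|\ge m/\eta$ for every $\eta>0$, so again $\|d_k\|\to\infty$. Second, (4.7) with $\eta=1/(2K)$ gives (4.1) with $C=K(l_\eta+1)$.

## 5. Comparison with earlier proofs

Nothing in this section is needed for the proofs above.

**The original argument.** The proof in [8] bounds $\|d_k\|$ by using the assertion $\alpha_k\ge p>0$, which is (4.7) of that paper. The assertion is drawn from the estimate

$$\alpha_k\ge\frac{1-\sigma}{l}\,\frac{|g_k^Td_k|}{\|d_k\|^2},$$

the classical inequality behind Zoutendijk's condition [14], which also appears in our (4.6). To obtain a uniform $p$ from it, one needs the very bound on $\|d_k\|$ that is being proved. As written, the argument is therefore circular. It also makes no use of the formula (2.1), although the pure CD method can fail under a strong Wolfe line search (see the examples of Dai and Yuan described in [7]). In our proof, that formula enters through (2.5).

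**The block arguments.** Once (3.1) and (4.7) are available, the proof could be completed by either of two known arguments. Both begin by deducing $\sum\|u_{k+1}-u_k\|^2<\infty$ from Zoutendijk's condition.

- Gilbert and Nocedal [5, Section 4] then show that, for every block length, there are arbitrarily late blocks in which more than half of the steps are long. This requires expanding the recursion for $\|d_k\|^2$ and bounding products of the $\beta_j^2$. Finally they choose the block length so that such a block cannot fit in $\mathcal H$.
- Hager and Zhang [6, Section 3] work with a bound $\beta_k\le C\|s_k\|$, a formulation we have borrowed. They bound the total length of the steps in each late block and apply the arithmetic–geometric mean inequality to the products over blocks. They then sum the expanded recursion for $\|d_k\|^2$.

In Lemma 2, the two lines (4.3) and (4.4) replace all of this. There is no block length to choose, no counting of steps and no expansion of the recursion. Square summability is not needed either, since the limit (4.2) suffices.

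The saving does not come from treating a special case. For gradients bounded above and away from zero, Property (∗) provides $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ for all $k$, and $|\beta_k|\le1/(2b)$ whenever $\|s_k\|\le\lambda$. If $\beta_k\ge0$, this gives (4.1) with $C=b/\lambda$. In the same situation, sufficient descent and Zoutendijk's condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$ force $\|d_k\|\to\infty$. So, for iterates in a bounded level set, Lemma 2 also proves the general convergence theorem [5, Theorem 4.3].

## 6. Conclusion

For a continuously differentiable function with a bounded initial level set, and a strong Wolfe line search with $\sigma<1/4$, the wylcd algorithm generates sufficient descent directions, and every infinite run satisfies $\liminf\|g_k\|=0$. This includes both theorems of [8]. The proof consists of a comparison with Perry's parameter, a short induction, and a one-step estimate for $\Phi_k$. The algorithm itself is unchanged, and we refer to [8] for numerical experiments.

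## References

[1] M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal., 1985, 5(1), 121–124.

[2] N. Andrei, *Another hybrid conjugate gradient algorithm for unconstrained optimization*, Numer. Algor., 2008, 47(2), 143–156.

[3] Y. H. Dai and L. Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods*, Appl. Math. Optim., 2001, 43, 87–101.

[4] R. Fletcher, *Practical Methods of Optimization*, John Wiley and Sons, New York, 1987.

[5] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 1992, 2(1), 21–42.

[6] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 2005, 16(1), 170–192.

[7] W. W. Hager and H. Zhang, *A survey of nonlinear conjugate gradient methods*, Pac. J. Optim., 2006, 2(1), 35–58.

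[8] N. Hamel, N. Benrabia, M. Ghiat and H. Guebbai, *Developing a new conjugate gradient algorithm with the benefit of some desirable properties of the Newton algorithm for unconstrained optimization*, J. Appl. Anal. Comput., 2024, 14(1), 458–472.

[9] H. Huang, Z. Wei and S. Yao, *The proof of the sufficient descent condition of the Wei–Yao–Liu conjugate gradient method under the strong Wolfe–Powell line search*, Appl. Math. Comput., 2007, 189, 1241–1245.

[10] S. Kumar and P. Dagar, *Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization*, 2026, arXiv:2612.08675.

[11] A. Perry, *A modified conjugate gradient algorithm*, Oper. Res., 1978, 26(6), 1073–1078.

[12] Z. Wei, S. Yao and L. Liu, *The convergence properties of some new conjugate gradient methods*, Appl. Math. Comput., 2006, 183, 1341–1350.

[13] S. Yao and B. Qin, *A hybrid of DL and WYL nonlinear conjugate gradient methods*, Abstr. Appl. Anal., 2014, Article ID 279891.

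[14] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970, 37–86.
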